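# Sharp convergence orders of two-step and block randomized Gauss-Seidel methods for smoothing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step randomized Gauss-Seidel (TRGS) method and its $k$-column version are studied for least squares problems whose normal matrix is spectrally equivalent to a Matérn kernel matrix of smoothness $\nu>0$ on $n$ quasi-uniform nodes in $[0,1]^d$. Columns are drawn without replacement, uniformly or in proportion to their squared norms. The convergence gap is determined up to constant factors for all $d$, $\nu$ and $k$. For $\nu>1$, the second column multiplies the gap by a factor of order $n$ if $d=1$, $\log n$ if $d=2$, and $1$ if $d\ge3$. For $d=1$ and $\nu>1$, blocks of the fixed size $\lceil\nu\rceil+1$ lower the number of iterations per digit from order $n^{2\nu+1}$ to $O(n^{\nu+3/2})$, whereas volume sampling with any fixed block size still needs at least order $n^{2\nu+1}$.

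**Keywords:** linear least squares problem; two-step iterative method; Gauss-Seidel; first-kind integral equation; Matérn kernel; volume sampling

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $x_*=A^\dagger b$ be the solution of

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2. \tag{1.1}$$

The randomized Gauss-Seidel (RGS) method of Leventhal and Lewis [2] minimizes over one random coordinate at a time. Building on the two-subspace method of Needell and Ward [3], Liao, Lu and Yin [1] proposed the TRGS method, which draws two distinct columns and minimizes over both coordinates. It needs no paving, and it benefits from nearly parallel columns. Their Theorem 2 certifies a gap at most four times that of RGS. Their last experiment, however, concerns a Fredholm equation of the first kind, and there TRGS is reported to be much faster.

In such an equation the column $A_z$ depends continuously on a node $z$, so nearby nodes give nearly parallel columns. A random pair is rarely a pair of neighbours, but when it is, the exact step moves along a difference quotient of the kernel. This suggests a question. *Do these rare blocks change the order of convergence, and by how much?*

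We answer it for operators that smooth by a fixed Sobolev order $\nu+d/2$ on quasi-uniform nodes in dimension $d$. Put $\beta=1+2\nu/d$, so that the gap of RGS has order $n^{-\beta}$. Two nodes lie within distance $r$ with probability about $r^d$, and for $\nu>1$ a difference quotient amplifies a squared residual by $r^{-2}$. The integral $\int r^{d-3}\,dr$ thus points to a critical dimension $d=2$. Theorem 2 confirms this and gives the exact order for every block size.

The closest earlier results are the following. The gap of a general block method is characterized in [4]. The general bound for uniform blocks [5], [6, Eq. (5)] gives $kn^{-\beta}$ for our matrices. Sharper results are expressed through the spectrum. They cover volume and determinantal sampling [7, 8], Gaussian sketches [9], and uniform blocks after a random Hadamard transform [10]. For squared singular values decaying like $j^{-\beta}$, [9, Corollary 3.4] gives a gap of at least order $(k/n)^\beta$. In [8], determinantal sampling is also proposed as a proxy for uniform sampling.

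We show that volume sampling never exceeds the order $(k/n)^\beta$ on our matrices, and that plain sampling always reaches it. For $d=1$ and $\nu>1/2$, plain sampling with $k\ge2$ exceeds it by a power of $n/k$. To our knowledge, the exact orders and this separation are new.

The analytic tools are classical: atomic decompositions [11], local polynomial approximation [12, 13], divided differences [14], and bump function bounds for kernel interpolation [15, 16]. The new work lies in averaging over random clusters of nodes at all scales.

Section 2 fixes the setting and treats RGS and volume sampling. Section 3 gives the main theorem, whose proof is completed in the appendix. Examples and conclusions follow in Sections 4 and 5.

## 2. The randomized Gauss-Seidel method for smoothing matrices

Write $G=A^TA$ and $\|x\|_G=\|Ax\|_2$. For an index set $S$, the symbols $A_S$, $G_{SS}$ and $y_S$ denote the corresponding submatrices and subvector. Fix $d\ge1$ and $\nu>0$, and set $s=\nu+d/2$, $\Omega=[0,1]^d$ and $h=n^{-1/d}$. The norm of $H^t(\mathbb R^d)$ is

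$$\|f\|_t^2=(2\pi)^{-d}\int(1+|\xi|^2)^t|\hat f(\xi)|^2\,d\xi .$$

The reproducing kernel of $H^s$ is the Matérn kernel

$$K(z,w)=(2\pi)^{-d}\int e^{i\xi\cdot(z-w)}(1+|\xi|^2)^{-s}\,d\xi .$$

We call $A$ a *smoothing matrix* if it satisfies the following assumption.

**Assumption 1.** The columns of $A$ are indexed by a set $Z\subset\Omega$ of $n$ nodes, and there is $c_0\ge1$ such that

(i) distinct nodes are at least $h/c_0$ apart, and every point of $\Omega$ is within $c_0h$ of a node;

(ii) after multiplying $A$ by a scalar, $c_0^{-1}K\preceq G\preceq c_0K$, where $K=(K(z,w))_{z,w\in Z}$.

**Algorithm 1** ($k$-step randomized Gauss-Seidel method)

1. **for** $\ell=0,1,\dots$ **do**
2. Draw a set $S$ of $k$ columns, independently of the past.
3. Add $A_S^\dagger(b-Ax_\ell)$ to the coordinates of $x_\ell$ in $S$ to obtain $x_{\ell+1}$.
4. **end for**

Suppose the columns are drawn one at a time without replacement, with probabilities proportional to their squared norms. Then $k=1$ gives RGS and $k=2$ gives TRGS.

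**Lemma 1** ([4]; [6, Proposition 3.3]). *Define the gap*

$$\mu=\min_{y\ne0}\frac{E[y_S^TG_{SS}^{-1}y_S]}{y^TG^{-1}y}.$$

*Then $E\|x_\ell-x_*\|_G^2\le(1-\mu)^\ell\|x_0-x_*\|_G^2$ for every $x_0$. For some $x_0\neq x_*$, the left side is at least $(1-\mu)^{2\ell}\|x_0-x_*\|_G^2$ for all $\ell$.*

Thus $1/\mu$ is the order of the worst-case number of iterations per digit.

Put $\rho=k/n$. We call the law of $S$ *regular*, with constants $\eta_1,\eta_2,\dots$, if

$$\eta_j^{-1}\rho^j\le \Pr(T\subset S)\le\eta_j\rho^j\qquad\text{whenever } T\subset Z,\ |T|=j\le k. \tag{2.1}$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\nu$, $c_0$ and finitely many $\eta_j$. They never depend on $n$ or $k$.

**Lemma 2.** *Under Assumption 1, uniform sampling and squared-norm sampling without replacement are regular, with $\eta_j$ depending only on $j$ and $c_0$.*

*Proof.* The weights differ by a factor at most $\theta=c_0^2$. So each draw selects a given remaining node with conditional probability between $1/(\theta n)$ and $\theta/(n-k+1)$. Summing over the times at which the nodes of $T$ are drawn gives $\Pr(T\subset S)\le(2\theta\rho)^j$ for $k\le n/2$. For $k>n/2$ this bound is trivial.

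For the lower bound, assign to each node of $T$ its own run of $\lfloor k/j\rfloor$ consecutive draws. Whatever happened before the run, the node belongs to the sample at its end with probability at least $1-e^{-\rho/(2j\theta)}\ge\rho/(4j\theta)$. ∎

For $T\subset Z$, let

$$\|y\|_T^2=y_T^TK_{TT}^{-1}y_T=\min\{\|f\|_s^2:\ f=y\text{ on }T\}.$$

This quantity increases with $T$. Assumption 1(ii) passes to principal submatrices and their inverses, so

$$\mu\asymp\min_{y\neq0}\frac{E\|y\|_S^2}{\|y\|_Z^2}. \tag{2.2}$$

Fix an integer $M>s$. Let $\Pi$ be the space of polynomials of degree less than $M$, and let $N=\dim\Pi$. *Dyadic numbers* are $1,\frac12,\frac14,\dots$. An *$r$-atom* is a smooth function, supported in a cube of side $4r$, whose derivatives of each order $i\le M$ are bounded by $r^{-i}$.

**Lemma 3.** *Let $f=\sum_{r,i}c_{r,i}g_{r,i}$ be a finite sum in which $r$ is dyadic, $g_{r,i}$ is an $r$-atom, and the supports have bounded overlap for each $r$. Then $\|f\|_s^2\lesssim\sum_{r,i}r^{-2\nu}c_{r,i}^2$.*

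*Proof.* Let $f_r=\sum_ic_{r,i}g_{r,i}$ and $v_r(\xi)=r^{-2s}(1+|r\xi|^{2M})$. Then $\int v_r|\hat f_r|^2\lesssim r^{-2\nu}\sum_ic_{r,i}^2$. Since $0<s<M$, we have $\sum_rv_r(\xi)^{-1}\lesssim(1+|\xi|^2)^{-s}$. Now apply the Cauchy–Schwarz inequality to $\hat f=\sum_r\hat f_r$. ∎

Let $\delta_z$ be the indicator vector of the node $z$. Interpolating by bumps with disjoint supports gives

$$\|\delta_z\|_{T\cup\{z\}}^2\lesssim\min\{1,\operatorname{dist}(z,T)\}^{-2\nu}\quad(z\notin T),\qquad \|y\|_Z^2\lesssim h^{-2\nu}\sum_{z\in Z}y(z)^2. \tag{2.3}$$

Let $\mathcal D_r$ be the family of closed dyadic cubes of side $r$ in $\Omega$. For $Q\in\mathcal D_r$, let $aQ$ be its concentric dilate, and put $Q^*=3Q\cap\Omega$.

Choose $N$ points inside the unit cube that are unisolvent for $\Pi$. By continuity there are small disjoint balls around them such that any choice of one point per ball is unisolvent, with uniformly bounded Lagrange polynomials. Copy these balls into every dyadic cube $Q$. A *frame* of $Q$ is a set consisting of one node from each ball.

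Let $r_0$ be the least dyadic number with $r_0\ge C_0h$. We take $C_0$ so large that, for $r\ge r_0$, each ball contains $\asymp nr^d$ nodes and at least two. Averaging over frames gives

$$\sup_{4Q}|P|^2\lesssim\operatorname{avg}_{Z\cap Q}P^2\qquad(P\in\Pi,\ Q\in\mathcal D_r,\ r\ge r_0). \tag{2.4}$$

We may assume $C_0h\le1$. Otherwise $n$ is bounded, and our estimates follow from (2.3) and $\min_z\Pr(z\in S)\,\lambda_{\min}(G)/\operatorname{tr}G\le\mu\le1$.

For $Q\in\mathcal D_r$ with centre $z_Q$, and for $d/2<t\le s$, define

$$[f]_{t,Q}=\min_{P\in\Pi}\|(f-P)(z_Q+r\,\cdot)\|_{H^t(B)},\qquad B=(-2,2)^d.$$

Here $H^t(B)$ carries the restriction norm, which is equivalent to the Sobolev–Slobodeckij norm and controls the supremum norm.

**Lemma 4.** *For every dyadic $r$, and for fixed $t\in(d/2,s)$,*

$$r^{-2\nu}\sum_{Q\in\mathcal D_r}[f]_{s,Q}^2\lesssim\|f\|_s^2,\qquad \sum_{r\ \mathrm{dyadic}}r^{-2\nu}\sum_{Q\in\mathcal D_r}[f]_{t,Q}^2\lesssim\|f\|_s^2. \tag{2.5}$$

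*Proof.* Let $d/2<t\le s$. Split $f(r\,\cdot)=g_1+g_2$ into frequencies $|\xi|\le1$ and $|\xi|>1$. On each translate of $B$, the Bramble–Hilbert lemma [13] bounds the $H^M$ distance from $g_1$ to $\Pi$ by the $H^M$ seminorm of $g_1$. For $g_2$ take $P=0$. The translates have bounded overlap, so

$$\sum_{Q\in\mathcal D_r}[f]_{t,Q}^2\lesssim |g_1|_{H^M}^2+\|g_2\|_t^2\lesssim r^{-d}\int\min\{|r\xi|^{2M},|r\xi|^{2t}\}\,|\hat f|^2\,d\xi .$$

Taking $t=s$ gives the first claim. For $t<s<M$ we have $\sum_rr^{-2s}\min\{|r\xi|^{2M},|r\xi|^{2t}\}\lesssim|\xi|^{2s}$, which gives the second. ∎

Let $z\in Q\in\mathcal D_{r_0}$ be a node, and choose a frame of $Q$ that avoids $z$. A polynomial that is small on the frame is small at $z$. Hence $[f]_{s,Q}\gtrsim1$ for every interpolant $f$ of $\delta_z$ on $Z$, and (2.5) yields

$$\|\delta_z\|_Z^2\gtrsim h^{-2\nu}. \tag{2.6}$$

Together with (2.3), this shows that $\lambda_{\min}(G)\asymp h^{2\nu}$. Also $\operatorname{tr}G\asymp n$.

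**Theorem 1.** *Let Assumption 1 hold. The gap of RGS is $\asymp n^{-\beta}$. If $S$ is drawn by volume sampling, that is, $\Pr(S)\propto\det G_{SS}$ over sets of size $k$, then $\mu\lesssim(k/n)^\beta$.*

*Proof.* By Lemma 1, the gap of RGS equals $\lambda_{\min}(G)/\operatorname{tr}G\asymp n^{-\beta}$.

For volume sampling we may assume $k\le cn$ with $c$ small. Put $e_k=\sum_{|S|=k}\det G_{SS}$ and $y=\delta_z$. If $z\in S$, then $y_S^TG_{SS}^{-1}y_S=\det G_{S\setminus z,S\setminus z}/\det G_{SS}$, and otherwise this form vanishes. So its expectation is at most $e_{k-1}/e_k$.

For any set $T$ of $k-1$ nodes, at least half of all nodes are at distance $\gtrsim k^{-1/d}$ from $T$. By (2.3),

$$k\,e_k\asymp\sum_{|T|=k-1}\det G_{TT}\sum_{w\notin T}\|\delta_w\|_{T\cup\{w\}}^{-2}\gtrsim n\,k^{-2\nu/d}\,e_{k-1}.$$

With (2.6), we obtain $\mu\lesssim h^{2\nu}k^\beta/n=(k/n)^\beta$. ∎

## 3. Two-step and $k$-step randomized Gauss-Seidel methods

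Write $\nu=q+\alpha$ with $q=\lfloor\nu\rfloor$. For $0<\rho\le1$, let $L=\log(e/\rho)$. If $d=1$, define

$$\Phi_k(\rho)=\begin{cases}\rho^{2\nu+2-k},&k<\nu+1,\\ \rho^{q+1}/L,&k\ge\nu+1,\ \alpha=0,\\ \rho^{q+1+2\alpha},&k\ge\nu+1,\ 0<\alpha<1/2,\\ \rho^{q+2}L,&k\ge\nu+1,\ \alpha=1/2,\\ \rho^{q+2},&k\ge\nu+1,\ \alpha>1/2.\end{cases} \tag{3.1}$$

If $d\ge2$, define

$$\Phi_k(\rho)=\begin{cases}\rho^\beta\log(eL),&d=2,\ k\ge2,\ \nu=1,\\ \rho^\beta L,&d=2,\ k\ge2,\ \nu>1,\\ \rho^\beta,&\text{otherwise}.\end{cases} \tag{3.2}$$

Three lemmas prepare the lower bound on the gap. For $Q\in\mathcal D_r$ with $r\ge r_0$, put

$$\operatorname{osc}_Q(y)^2=\min_{P\in\Pi}\operatorname{avg}_{Z\cap Q^*}(y-P)^2 .$$

**Lemma 5.** *For every $y\in\mathbb R^Z$, with $r$ running over dyadic numbers,*

$$\|y\|_Z^2\lesssim\operatorname{avg}_Zy^2+\sum_{r_0\le r\le1}r^{-2\nu}\sum_{Q\in\mathcal D_r}\operatorname{osc}_Q(y)^2 .$$

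*Proof.* Let $P_Q$ attain the minimum in $\operatorname{osc}_Q(y)$. For each $r$ choose functions $\phi_Q\ge0$, $Q\in\mathcal D_r$, that sum to $1$ on $\Omega$, are supported in the interior of $2Q$, and are bounded multiples of $r$-atoms. Set $u_r=\sum_Q\phi_QP_Q$. On $\Omega$,

$$u_r-u_{2r}=\sum_{Q\in\mathcal D_r,\ Q'\in\mathcal D_{2r}}\phi_Q\phi_{Q'}(P_Q-P_{Q'}).$$

If a term is nonzero, then $Q\subset Q'^*$. By (2.4), that term is an $r$-atom times a coefficient $\lesssim\operatorname{osc}_Q(y)+\operatorname{osc}_{Q'}(y)$. Similarly, $u_1$ is a $1$-atom times a coefficient $\lesssim(\operatorname{avg}_Zy^2)^{1/2}$.

At scale $r_0$ each $Q^*$ contains boundedly many nodes. Therefore $\sum_z|y(z)-u_{r_0}(z)|^2\lesssim\sum_{Q\in\mathcal D_{r_0}}\operatorname{osc}_Q(y)^2$. Interpolate $y-u_{r_0}$ by disjoint bumps of radius $\asymp h$, add all the pieces, and apply Lemma 3. ∎

The next lemma replaces $S$ by a bounded number of independent nodes.

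**Lemma 6.** *Let the law of $S$ be regular, and let $Y\subset Z$ satisfy $\rho|Y|\gtrsim1$. Let $F\ge0$ be an increasing function on the subsets of $Y$. If $j\le k$ and $z_1,\dots,z_j$ are independent and uniform in $Y$, then*

$$E\,F(S\cap Y)\gtrsim E\,F(\{z_1,\dots,z_j\}),$$

*with a constant that also depends on $j$.*

*Proof.* Let $T$ and $T'$ range over subsets of $Y$ with at most $j$ elements. Put $\theta=\min\{1,(\rho|Y|)^{-1}\}$ and $W=\sum_{T'\subset S}\theta^{|T'|}$. By monotonicity,

$$F(S\cap Y)\ge W^{-1}\sum_{T\subset S}\theta^{|T|}F(T).$$

By (2.1),

$$E[W\mid T\subset S]\lesssim\sum_{T'}\theta^{|T'|}\rho^{|T'\setminus T|}\le2^j\sum_{i\le j}(\theta\rho|Y|)^i\lesssim1 .$$

Jensen's inequality now gives $E\,F(S\cap Y)\gtrsim\sum_T(\theta\rho)^{|T|}F(T)\gtrsim|Y|^{-j}\sum_TF(T)$. Each $T$ arises from at most $j^j$ tuples, and the claim follows. ∎

Define the rescaled norm $\|u\|_{T,R}=\min\{\|f(R\,\cdot)\|_s: f=u\text{ on }T\}$.

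**Lemma 7.** *Let $r_0\le r\le R\le1$ be dyadic, $Q'\in\mathcal D_R$ and $j=\min\{k,q+2\}$. Let $z_1,\dots,z_j$ be independent and uniform in $Z\cap Q'^*$. Then, for every $u\in\mathbb R^Z$,*

$$E\|u\|_{\{z_1,\dots,z_j\},R}^2\gtrsim\Phi_k\big((r/R)^d\big)\,(r/R)^{-2\nu}\sum_{Q\in\mathcal D_r,\ Q\subset Q'}\operatorname{osc}_Q(u)^2 .$$

*Proof.* Dilate so that $R=1$. Each $z_i$ then falls in a given $Q^*$ with probability $\asymp r^d$. The sets $Q^*$ have bounded overlap, so it suffices to prove

$$\mathcal E_Q:=E\big[\mathbf 1_{z_1\in Q^*}\|u\|_{\{z_1,\dots,z_j\}}^2\big]\gtrsim\Phi_k(r^d)\,r^{-2\nu}\operatorname{osc}_Q(u)^2. \tag{3.3}$$

*(a) One node.* Since $\|u\|_{\{z\}}^2\asymp u(z)^2$, we have $\mathcal E_Q\gtrsim r^d\operatorname{osc}_Q(u)^2$. This proves (3.3) when $\Phi_k(\rho)=\rho^\beta$, and also when $r$ is bounded below. From now on $r$ is small.

Let $d=1$ and $1\le p<\nu+1$, or let $d=2$ and $p=1$. For distinct nodes $w=(w_1,\dots,w_p)$, let $P_w\in\Pi$ be the interpolant of $u$ of degree less than $p$. If $w\cup\{z\}$ has diameter at most $D\le1$, then

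$$|u(z)-P_w(z)|\lesssim\omega_p(D)\|u\|_{w\cup\{z\}},\qquad \omega_p(D)^2=\begin{cases}D^{2p},&p<\nu,\\ D^{2p}\log(e/D),&p=\nu,\\ D^{2\nu},&p>\nu.\end{cases} \tag{3.4}$$

To see this, consider the function $f(z)=e^{i\xi\cdot z}$. On the line its interpolation remainder is

$$f[w_1,\dots,w_p,z]\prod_{i\le p}(z-w_i)=\big(f[w_1,\dots,w_{p-1},z]-f[w_1,\dots,w_p]\big)\prod_{i<p}(z-w_i).$$

Divided differences of $f$ of order $i$ are at most $|\xi|^i$. So the remainder is at most $2|D\xi|^{p-1}\min\{1,|D\xi|\}$, and for $p=1$ this holds in every dimension. Fourier inversion and the Cauchy–Schwarz inequality give (3.4), because

$$\int|D\xi|^{2p-2}\min\{1,|D\xi|\}^2(1+|\xi|^2)^{-s}\,d\xi\lesssim\omega_p(D)^2 .$$

*(b) A cluster of $p+1$ nodes.* Let $d=1$. Take $p=k-1$ if $2\le k<\nu+1$, and take $p=\nu$ if $\nu$ is an integer and $k\ge\nu+1$.

With probability $\gtrsim r^{p+1}$, the first $p+1$ nodes lie in $Q^*$ and the first $p$ are distinct. Call these $p$ nodes $w$. The average of $|u(z)-P_w(z)|^2$ over $z\in Z\cap Q^*$ is at least $\operatorname{osc}_Q(u)^2$. Hence

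$$\mathcal E_Q\gtrsim r^{p+1}\omega_p(r)^{-2}\operatorname{osc}_Q(u)^2,$$

which is (3.3) in these cases.

*(c) A cluster of $p$ nodes and one distant node.* Take $p=q+1$ if $d=1$, $\alpha>0$ and $k\ge q+2$. Take $p=1$ if $d=2$ and $k\ge2$.

Let $w_1,\dots,w_p,v$ be independent and uniform in $Z\cap Q^*$, and put $w'=(v,w_2,\dots,w_p)$. When each of $w$ and $w'$ has distinct entries,

$$P_{w'}(z)-P_w(z)=\big(u(v)-P_w(v)\big)\prod_{i=2}^p\frac{z-w_i}{v-w_i}.$$

Let $z$ be at distance $\asymp D$ from $Q^*$, where $Cr\le D\le 1/C$ and $C$ is a large constant. The product has modulus $\gtrsim(D/r)^{p-1}$. Applying (3.4) to $w$ and to $w'$ gives

$$\|u\|_{w\cup\{z\}}^2+\|u\|_{w'\cup\{z\}}^2\gtrsim(D/r)^{2p-2}\,\omega_p(D)^{-2}\,|u(v)-P_w(v)|^2 .$$

This also holds when $v\in\{w_2,\dots,w_p\}$, since the right side then vanishes.

The tuples $w$ and $w'$ have the same law, and $w$ has distinct entries with probability $\gtrsim1$. A fraction $\gtrsim D^d$ of the nodes in $Q'^*$ lie at distance between $D$ and $2D$ from the centre of $Q$. Averaging over $v$, $w$ and $z$ therefore yields

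$$\mathcal E_Q\gtrsim r^{dp}\sum_{\substack{r\le D\le1\\ D\text{ dyadic}}}D^d(D/r)^{2p-2}\omega_p(D)^{-2}\,\operatorname{osc}_Q(u)^2 .$$

The boundedly many terms added at the two ends of the sum are comparable to their neighbours.

For $d=1$ the coefficient is $r^{1-q}\sum_DD^{1-2\alpha}$. For $d=2$ it is $r^2\sum_DD^2\omega_1(D)^{-2}$. Both are $\asymp\Phi_k(r^d)r^{-2\nu}$. ∎

**Theorem 2.** *Let Assumption 1 hold, let $1\le k\le n$, and let the law of $S$ be regular. This includes uniform sampling and squared-norm sampling without replacement. Then the gap of Algorithm 1 satisfies*

$$\mu\asymp\Phi_k(k/n),$$

*where $\Phi_k$ is given by (3.1) and (3.2), and the constants are independent of $n$ and $k$.*

*Proof.* See the appendix.

**Remark 1.** Under Assumption 1, the ratio of the TRGS gap to the RGS gap has the following order as $n\to\infty$.

| | $\nu<\frac12$ | $\nu=\frac12$ | $\frac12<\nu<1$ | $\nu=1$ | $\nu>1$ |
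|---|---|---|---|---|---|
| $d=1$ | $1$ | $\log n$ | $n^{2\nu-1}$ | $n/\log n$ | $n$ |
| $d=2$ | $1$ | $1$ | $1$ | $\log\log n$ | $\log n$ |
| $d\ge3$ | $1$ | $1$ | $1$ | $1$ | $1$ |

The gain comes from the exact $2\times2$ solve. The RGS2 method of [1] makes two successive one-column steps. It lowers the squared error by at most $3\Delta_1+2\Delta_2$, where $\Delta_1$ and $\Delta_2$ are the decreases that the two columns would give separately. Its worst-case expected relative decrease per iteration is therefore only of order $n^{-\beta}$.

**Remark 2.** In all cases $\Phi_k(\rho)\gtrsim\rho^\beta$. By Theorem 1, a regular law is never worse than volume sampling by more than a constant factor on smoothing matrices. For $d=1$, $\nu>1/2$ and $k\ge2$ it is better by at least a positive power of $n/k$. Volume sampling suppresses nearly dependent blocks, and these are the blocks that produce the gain.

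**Remark 3.** For $d=1$, each additional column gains a full factor $n$ as long as the block size stays below $\nu+1$. The gain saturates at $k=\lceil\nu\rceil+1$, where $1/\mu\lesssim n^{\nu+3/2}$. For integer $\nu$ this block size gives $1/\mu\asymp n^{\nu+1}\log n$. Up to the logarithm, that matches the bound $\sqrt{n\operatorname{tr}G/\lambda_{\min}(G)}\asymp n^{\nu+1}$ for accelerated coordinate descent [17], although no momentum is used.

## 4. Examples

The orders in this section are consequences of Theorems 1 and 2, not numerical measurements.

**Example 4.1** (A first-kind equation). Let $s>1/2$, and put $\phi(u)=u^{s-1}e^{-u}/\Gamma(s)$ for $u>0$ and $\phi(u)=0$ otherwise. Discretize the unknown in $\phi*f=g$ by point masses at $n$ equally spaced nodes of $[0,1]$. Since $\hat\phi(\xi)=(1+i\xi)^{-s}$, the columns $\phi(\cdot-z)\in L^2(\mathbb R)$ have Gram matrix exactly $K$, with $\nu=s-1/2$. Any row discretization that preserves norms on their span up to a fixed factor gives a smoothing matrix.

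For $s=3$, the number of iterations per digit has the following order.

| RGS | TRGS | $k=3$ | fixed $k\ge4$ | volume sampling, fixed $k$ |
|---|---|---|---|---|
| $n^6$ | $n^5$ | $n^4$ | $n^4/\log n$ | at least $n^6$ |

The Fourier transform of the Phillips kernel used in [1] also decays like $|\xi|^{-3}$, but it has zeros. We do not claim that the Phillips matrix satisfies Assumption 1.

**Example 4.2** (Kernel interpolation). Block Gauss-Seidel for the interpolation system $Kx=y$ on quasi-uniform nodes is Algorithm 1 with $A=K^{1/2}$. For $\nu=2$, the number of iterations per digit has the following order.

| | RGS | TRGS | fixed $k\ge3$ |
|---|---|---|---|
| $d=1$ | $n^5$ | $n^4$ | $n^3\log n$ |
| $d=2$ | $n^3$ | $n^3/\log n$ | $n^3/\log n$ |
| $d=3$ | $n^{7/3}$ | $n^{7/3}$ | $n^{7/3}$ |

## 5. Conclusions

For smoothing matrices on quasi-uniform nodes, the gap of block Gauss-Seidel with regular sampling has been determined up to constants for every block size. When $\nu>1$, rare clusters of columns give a polynomial gain in dimension one, a logarithmic gain in dimension two, and only a constant gain in higher dimensions. The results concern the worst-case error in the $A^TA$-norm in exact arithmetic. They do not cover irregular node sets or a Tikhonov term that dominates $\lambda_{\min}(A^TA)$.

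## References

1. Y. Liao, T. Lu, F. Yin, A two-step randomized Gauss-Seidel method for solving large-scale linear least squares problems, *Electron. Res. Arch.*, **30** (2022), 755–779.
2. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
3. D. Needell, R. Ward, Two-subspace projection method for coherent overdetermined systems, *J. Fourier Anal. Appl.*, **19** (2013), 256–269.
4. R. M. Gower, P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.*, **36** (2015), 1660–1690.
5. Z. Qu, P. Richtárik, M. Takáč, O. Fercoq, SDNA: Stochastic dual Newton ascent for empirical risk minimization, arXiv:1502.02268.
6. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss-Seidel, arXiv:1701.03863.
7. A. Rodomanov, D. Kropotov, A randomized coordinate descent method with volume sampling, *SIAM J. Optim.*, **30** (2020), 1878–1904.
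8. M. Mutný, M. Dereziński, A. Krause, Convergence analysis of block coordinate algorithms with determinantal sampling, arXiv:1910.11561.
9. M. Dereziński, E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, arXiv:2208.09585.
10. M. Dereziński, J. Yang, Solving dense linear systems faster than via preconditioning, *Proc. STOC*, 2024.
11. M. Frazier, B. Jawerth, Decomposition of Besov spaces, *Indiana Univ. Math. J.*, **34** (1985), 777–799.
12. J. R. Dorronsoro, Mean oscillation and Besov spaces, *Canad. Math. Bull.*, **28** (1985), 474–480.
13. T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, *Math. Comp.*, **34** (1980), 441–463.
14. C. de Boor, How small can one make the derivatives of an interpolating function?, *J. Approx. Theory*, **13** (1975), 105–116.
15. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
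16. T. Karvonen, Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation, arXiv:2203.05400.
17. Y. T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, *Proc. FOCS*, 2013.

## Appendix

**Proof of Theorem 2.** We estimate the quotient in (2.2) from both sides.

### (I) The lower bound

Fix $y$, and write

$$V=E\|y\|_S^2,\qquad O_r=r^{-2\nu}\sum_{Q\in\mathcal D_r}\operatorname{osc}_Q(y)^2.$$

Lemma 6 with $Y=Z$ and $j=1$ gives $\operatorname{avg}_Zy^2\lesssim V$. We shall find a dyadic $R\ge r_0$ with $(r_0/R)^d\asymp\rho$ such that

$$O_r\lesssim\frac{V}{\Phi_k((r/R)^d)}\quad(r_0\le r\le R),\qquad\sum_{R<r\le1}O_r\lesssim V. \tag{A1}$$

This suffices. Indeed, $\Phi_k$ is a positive power times a logarithmic factor, so the sum of the first bounds is dominated by the term $r=r_0$. Lemma 5 then gives $\|y\|_Z^2\lesssim V/\Phi_k(\rho)$.

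If $k<N+q+2$, take $R=1$. Lemma 6 with $Y=Z$ and Lemma 7 with $Q'=\Omega$ give (A1).

Now let $k\ge N+q+2$, and let $R$ be the least dyadic number with $R\ge\max\{r_0,k^{-1/d}\}$. Then $(r_0/R)^d\asymp\rho$. Moreover, $\rho|Z\cap Q^*|\gtrsim1$ for every $Q\in\mathcal D_r$ with $r\ge R$. For such $Q$, for $d/2<t\le s$ and for $T\subset Z\cap Q^*$, put

$$F_{t,Q}(T)=\inf\{[f]_{t,Q}^2:\ f=y\text{ on }T\}.$$

This function increases with $T$. If $f_S$ is the minimal-norm interpolant of $y$ on $S$, then $\|f_S\|_s=\|y\|_S$ and $F_{t,Q}(S\cap Q^*)\le[f_S]_{t,Q}^2$.

Let $H$ be a frame of $Q$, and let $P_H\in\Pi$ interpolate $y$ on $H$. If $f=y$ on $H$ and $P\in\Pi$, then $P_H-P$ interpolates $f-P$ on $H$. By the Sobolev embedding and the bound on the Lagrange polynomials,

$$\|(f-P_H)(z_Q+r\,\cdot)\|_{H^t(B)}\lesssim[f]_{t,Q}.$$

Consequently,

$$F_{t,Q}(H\cup\{z\})\gtrsim|y(z)-P_H(z)|^2,\qquad F_{s,Q}(H\cup T)\gtrsim\|y-P_H\|_{T,r}^2. \tag{A2}$$

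Apply Lemma 6 with $Y=Z\cap Q^*$ and $j=N+q+2$. The first $N$ independent nodes form a frame with probability $\gtrsim1$.

For the coarse scales, fix $t\in(d/2,s)$ and average the first inequality of (A2) over the next node. This gives $E[f_S]_{t,Q}^2\gtrsim\operatorname{osc}_Q(y)^2$. The second estimate of (2.5) now yields $\sum_{r>R}O_r\lesssim V$.

For the fine scales, take $Q'\in\mathcal D_R$. Use the second inequality of (A2), and apply Lemma 7 to $u=y-P_H$ and the remaining $q+2$ nodes. Subtracting $P_H$ does not change any oscillation, so for $r_0\le r\le R$,

$$E[f_S]_{s,Q'}^2\gtrsim\Phi_k\big((r/R)^d\big)(r/R)^{-2\nu}\sum_{Q\in\mathcal D_r,\ Q\subset Q'}\operatorname{osc}_Q(y)^2 .$$

Multiply by $R^{-2\nu}$, sum over $Q'$, and use the first estimate of (2.5). This proves (A1).

### (II) The upper bound

We test (2.2) with the indicator vector of one node. Translate that node to the origin and dilate by $k^{1/d}$. The nodes are now $\varepsilon/c_0$-separated, where $\varepsilon=\rho^{1/d}$. For $R=k^{-1/d}$ we have $\|f\|_s^2\le R^{-2\nu}\|f(R\,\cdot)\|_s^2$. So, with norms taken in the new coordinates, (2.6) gives

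$$\mu\lesssim\varepsilon^{2\nu}E\|\delta_0\|_S^2=\rho^\beta\,\Gamma,\qquad\Gamma:=\rho^{-1}E\|\delta_0\|_S^2. \tag{A3}$$

Only samples containing $0$ contribute. List the other sampled nodes as $z_1,z_2,\dots$ in order of increasing distance from $0$. Put $d_i=\min\{1,|z_i|\}$, and put $d_i=1$ for $i\ge k$.

*Interpolants.* Let $\psi$ be a smooth bump supported in the open unit ball, with $\psi(0)=1$, and let $0<r\le1$. Take boundedly many hyperplanes, at distances $a_i\in(0,r]$ from $0$, that cover all nonzero sampled nodes in the open ball of radius $r$. Let $l_i$ be the affine function that vanishes on the $i$th hyperplane and equals $1$ at $0$.

Then $\psi(\cdot/r)\prod_il_i$ interpolates $\delta_0$ on $S$. It is an atom at the dyadic scale just above $r$, times a coefficient $\lesssim\prod_i(r/a_i)$. By Lemma 3,

$$\|\delta_0\|_S^2\lesssim r^{-2\nu}\prod_i(r/a_i)^2. \tag{A4}$$

Fix $p\geq 0$. For each $i\le p$ with $d_i<1$, choose the hyperplane through $z_i$ orthogonal to $z_i$. Taking $r=d_{p+1}$ gives

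$$\|\delta_0\|_S^2\lesssim d_{p+1}^{\,2p-2\nu}\prod_{i\le p}d_i^{-2}. \tag{A5}$$

If $\nu=q$ is an integer, use $p=q$ and average the interpolants over all radii $r=2^{-i}d_{q+1}\ge d_q$, $i\ge0$. There are $\Lambda\asymp\log(e\,d_{q+1}/d_q)$ such radii, and each contributes $\Lambda^{-2}\prod_{i\le q}d_i^{-2}$ in Lemma 3. Since $\log(e/d_q)\le\log(e\,d_{q+1}/d_q)\log(e/d_{q+1})$, we obtain

$$\|\delta_0\|_S^2\lesssim\frac{\log(e/d_{q+1})}{\log(e/d_q)}\prod_{i\le q}d_i^{-2}. \tag{A6}$$

*Expectations.* Let $g(a)$ be a power of $a$ times a power of $\log(e/a)$, and put

$$I(g)=\sum_{\varepsilon\le a\le1,\ a\text{ dyadic}}a^dg(a).$$

The shell $a\le|z|<2a$ contains $\lesssim a^d/\rho$ nodes, and it contains none when $2a\le\varepsilon/c_0$. Hence $g(1)+\rho\sum_{0<|z|<1}g(|z|)\lesssim I(g)$. Sum over the possible distinct nodes $z_i$ in the unit ball and use (2.1). For boundedly many such functions $g_i$, this gives

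$$E\Big[\mathbf 1_{0\in S}\prod_ig_i(d_i)\Big]\lesssim\rho\prod_iI(g_i). \tag{A7}$$

Note that $I(a^{-2})$ has order $\rho^{-1}$, $L$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. We now apply (A7) case by case.

- If $k=1$, then (A5) with $p=0$ gives $\Gamma\lesssim1$.
- If $d\ge3$, then (A5) with $p=\lceil\nu\rceil$ gives $\Gamma\lesssim I(a^{-2})^p\lesssim1$.
- If $d=1$ and $k<\nu+1$, then $d_k=1$, and (A5) with $p=k-1$ gives $\Gamma\lesssim\rho^{1-k}$.
- If $d=1$, $k\ge\nu+1$ and $\alpha>0$, then (A5) with $p=q$ gives $\Gamma\lesssim\rho^{-q}I(a^{-2\alpha})$. The last factor has order $1$, $L$ or $\rho^{1-2\alpha}$ according as $\alpha<\frac12$, $\alpha=\frac12$ or $\alpha>\frac12$.
- If $d=1$, $k\ge\nu+1$ and $\alpha=0$, then (A6) gives $\Gamma\lesssim\rho^{-q}/L$.
- If $d=2$ and $\nu<1$, then (A5) with $p=0$ gives $\Gamma\lesssim I(a^{-2\nu})\lesssim1$.
- If $d=2$ and $\nu=1$, then (A6) gives $\Gamma\lesssim I\big(a^{-2}/\log(e/a)\big)\lesssim\log(eL)$.

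In each case, (A3) is the required bound.

*The case $d=2$, $\nu>1$.* Here (A5) can produce several logarithms. We remove all but one by covering two nodes with a single line.

Let $J=\lceil\nu\rceil+1$, and let $j\le J$ be the number of indices $i\le J$ with $d_i<1$. Apply (A4) with $r=d_{J+1}$, covering $z_1,\dots,z_j$ by $j$ or $j-1$ lines. Either $r=1$, or there are at least $J-1\ge\nu$ lines. In both cases (A4) is at most $\prod_ia_i^{-2}$.

Let $\vartheta_i$ be the angle between $z_1$ and $z_i$, where $2\le i\le j$. The line through these two nodes lies at distance

$$\frac{d_1d_i|\sin\vartheta_i|}{|z_1-z_i|}\ge\frac{d_1|\sin\vartheta_i|}{2}$$

from $0$. If $\sin\vartheta_i\neq0$, it may replace the two separate lines through $z_1$ and $z_i$. Put $b_i=\min\{1,d_i^2/\sin^2\vartheta_i\}$. Choosing the best $i$, and using $\min_ib_i\le\prod_ib_i^{1/J}$, we get for $j\ge1$

$$\|\delta_0\|_S^2\lesssim d_1^{-2}\prod_{i=2}^jd_i^{-2}\,b_i^{1/J}. \tag{A8}$$

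For $j=0$ the bound is $1$.

Fix $z_1$, and consider the sum of $\rho\,|z_i|^{-2}b_i^{1/J}$ over all nodes $z_i$ in the shell $a\le|z_i|<2a$. Recall that $\rho=\varepsilon^2$.

The nodes with $|\sin\vartheta_i|\le\sqrt a$ lie in a rectangle with sides $O(a)$ and $O(a^{3/2})$. There are $\lesssim(a/\varepsilon)(1+a^{3/2}/\varepsilon)$ of them, so they contribute $\lesssim\varepsilon/a+\sqrt a$. The other nodes have $b_i\lesssim a$ and contribute $\lesssim a^{1/J}$.

These contributions have a bounded sum over dyadic $a$ with $\varepsilon\lesssim a\le1$, uniformly in $z_1$. Summing (A8) first over $z_2,\dots,z_j$ and then over $z_1$, and using (2.1), we obtain $\Gamma\lesssim I(a^{-2})\lesssim L$.

By (A3), $\mu\lesssim\Phi_k(\rho)$ in all cases, which completes the proof. ∎
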